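# The Exponent 3/2 Is Necessary for Basis Identification by Restarted PDHG on Random Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong proved that the restarted primal-dual hybrid gradient method (rPDHG) identifies the optimal basis of a Gaussian random linear program in $\widetilde O(n^{2.5}/\delta)$ iterations with probability $1-\delta$, when the number of constraints $m$ is not close to the number of variables $n$. Xiong also conjectured the bound $\widetilde O(n^{1.5}/\delta)$. We show that no bound covering this model can have a smaller exponent than the conjectured one. For $m$ proportional to $n$, we give a bounded distribution of the optimal solution, allowed by the model, under which identification takes at least $n^{1.5-\gamma}/\delta$ iterations with probability at least $\delta$. This holds for every fixed small $\gamma>0$, all large $n$, and all $\delta\in[n^{-1/\gamma},1-\gamma]$. The same proof gives a lower bound of order $n^{0.5-\gamma}\phi/\delta$ for a family with polynomially large disparity ratio $\phi\gtrsim n^{2/3}$. For $\sqrt n\le m\le n/\ln^7n$, two fixed uniform distributions force $\Omega(m\sqrt n\ln(1/\delta)/\delta)$ iterations when $\delta$ is small but at least inverse polynomial. Finally, when the optimal solution is folded Gaussian, the expected identification time is infinite in every dimension.

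**MSC2020:** Primary 90C05; Secondary 90C60, 60B20.

## 1. Introduction

The restarted primal-dual hybrid gradient method (rPDHG) of Applegate et al. [1] solves linear programs (LPs) using only matrix-vector products. On an LP with a unique optimum it runs in two stages [20]. Stage I ends when the support of the primal iterate equals the optimal basis for good. Stage II is linear convergence on that basis.

Xiong [19] analyzed both stages in a version of Todd's probabilistic model [16]. In this model the constraint matrix is random, and the optimal solution has independent sub-Gaussian components with bounded densities. For a Gaussian matrix with $m$ proportional to $n$, the bounds are $\widetilde O(n^{2.5}/\delta)$ for Stage I and $O((n/\delta)\ln(1/\varepsilon))$ for Stage II. Experiments led Xiong to conjecture that $\widetilde O(n^{1.5}/\delta)$ iterations suffice for Stage I.

These are upper bounds, and they leave three questions open.

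- **Q1.** Can the Stage-I bound for this model fall below $n^{1.5}/\delta$, perhaps to the level of Stage II?
- **Q2.** The analysis in [19] suggests that unbalanced optimal solutions make hard instances. Can this be proved?
- **Q3.** No bound on the expected iteration count is obtained in [19]. Is that expectation finite?

We answer no, yes, and no. The mechanism is the same in all three cases. A small basic component $x_i^\star$ makes one edge of the dual polyhedron almost flat. If rPDHG arrives on this edge at distance about $1$ from the optimum, it needs about $\sqrt n/x_i^\star$ iterations to slide down.

The difficulty is to prove that it does arrive far from the optimum. The early iterations are nonlinear, and both the step sizes and the restart times depend on the whole matrix.

### 1.1 Outline and contributions

We consider the primal-dual pair
$$
\min\{c^\top x:Ax=b,\ x\ge0\},\qquad \max\{b^\top y:A^\top y+s=c,\ s\ge0\},
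$$
with $A\in\mathbb R^{m\times n}$ and $d:=n-m\ge1$. Section 2 specifies the algorithm. Section 3 states the results, which are summarized in Table 1. Section 4 collects helper lemmas, and Sections 5 and 6 contain the proofs.

**Table 1.** Stage-I iteration counts for Gaussian constraint matrices.

| | Setting | Upper bound [19] | Lower bound |
|---|---|---|---|
| Theorem 3.1 | $m,d\asymp n$, bounded solution | $\widetilde O(n^{2.5}/\delta)$ | $n^{1.5-\gamma}/\delta$ |
| Theorem 3.2 | $m,d\asymp n$, disparity $\phi\gtrsim n^{2/3}$ | $\widetilde O(n^{2}\phi/\delta)$ | $\Omega(n^{0.5-\gamma}\phi/\delta)$ |
| Theorem 3.3 | $\sqrt n\le m\le n/\ln^7 n$, uniform solution | $\widetilde O(n^{2.5}/\delta)$ | $\Omega(m\sqrt n\ln(1/\delta)/\delta)$ |
| Theorem 3.4 | any $m<n$, folded Gaussian solution | none in expectation | infinite expectation |

*Note.* Each lower bound in the first three rows holds with probability at least $\delta$, for the distribution and parameter range given in its theorem.

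We do not prove the conjectured upper bound. Our $n^{1.5}$ lower bound concerns particular distributions within the model, and we do not claim it for the folded Gaussian distribution used in the experiments of [19].

### 1.2 Related work

Upper bounds for rPDHG in terms of condition measures appear in [1, 20, 21], and [1] also proves worst-case lower bounds. Identification by PDHG without restarts is studied in [12, 13].

Slow drift on nearly degenerate problems is a known phenomenon. Kang and Yang [10] exhibit long plateaus on constructed families. Koubaa and Mareček [11] observe that averaging cannot overcome a bound on the progress per step. Our Lemma 4.3 uses the same principle. Our contribution is to prove that such a plateau occurs on Gaussian instances from the standard starting point, and to bound its length from below.

Matrix-vector lower bounds are known for random linear systems [5, 6]. Since $m$ products reveal all of $A$, an argument of that kind cannot give a superlinear bound here.

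Leave-one-out analysis of iterative methods is well established [2, 7, 9]. We combine it with the monotonicity of PDHG to control individual coordinates for polynomially many iterations. Lemma 5.5 uses the integration by parts behind the van Trees inequality [8].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. We put $\Theta=\{1,\dots,m\}$, $\bar\Theta=\{m+1,\dots,n\}$ and $L=\ln n$. The symbols $C$, $O$, $\Omega$, $\lesssim$ and $\asymp$ involve constants that may depend on the fixed parameters $\alpha$ and $\gamma$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. A positive deterministic quantity is *tame* if it is at most $\exp((\ln L)^{C})$. Tame quantities are $n^{o(1)}$.

## 2. Restarted PDHG for Linear Programming

One PDHG step is
$$
x^+=\big(x-\tau(c-A^\top y)\big)_+,\qquad y^+=y+\sigma\big(b-A(2x^+-x)\big).
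$$
As in [19], the method starts at $(0,0)$ with $\tau=\lambda_{\min}/(2\lambda_{\max})$ and $\sigma=1/(2\lambda_{\min}\lambda_{\max})$. Here $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme singular values of $A$.

Let $\mathcal L(x,y)=c^\top x+b^\top y-y^\top Ax$ and $\|(x,y)\|_M^2=\|x\|^2/\tau+2y^\top Ax+\|y\|^2/\sigma$. The normalized duality gap [1, 21] of $z=(x,y)$ is
$$
\rho(r;z)=\frac1r\sup\big\{\mathcal L(x,y')-\mathcal L(x',y):\ x'\ge0,\ \|z'-z\|_M\le r\big\},
$$
with the limiting value used at $r=0$.

Outer loop $\ell$ takes PDHG steps from $z_{[\ell]}$ and maintains their average $\bar z$. Loop $0$ has one step. For $\ell\ge1$, put $\rho_\ell=\rho(\|z_{[\ell]}-z_{[\ell-1]}\|_M;z_{[\ell]})$. Loop $\ell$ ends as soon as
$$
\rho(\|\bar z-z_{[\ell]}\|_M;\bar z)\le\rho_\ell/e,
$$
and then $z_{[\ell+1]}=\bar z$.

We write $z^k$ for the current point after $k$ steps in total, and $t_\ell$ for the time of the $\ell$th restart, so that $z^{t_\ell}=z_{[\ell]}$. The output of step $k$ before any averaging is denoted by $\tilde z^k$.

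## 3. Probabilistic Lower Bounds for rPDHG

### 3.1 Probabilistic linear programming model

We use the Gaussian case of the model in [19]. The entries of $A$ are independent standard Gaussians. Independently of $A$, one draws $u=(u^1,u^2)\in\mathbb R^m_+\times\mathbb R^d_+$. Its components are independent and sub-Gaussian, with densities at most one. One then sets
$$
\hat x=(u^1,0),\qquad \hat s=(0,u^2),\qquad b=A\hat x,\qquad c=\hat s-A^\top(AA^\top)^{-1}A\hat s .
$$
Almost surely $(\hat x,\hat s)$ is the unique optimum, and $\Theta$ is the optimal basis.

The bounds of [19] depend on the law of $u$ only through $c_0=\mu_u+2\sigma_u$. Here $\mu_u$ is the largest mean and $\sigma_u$ is the largest sub-Gaussian parameter of a component.

Let $T_{basis}$ be the smallest $t$ such that $x^k$ has support $\Theta$ for all $k\ge t$. Let $T_{opt}(\varepsilon)$ be the first $k$ with $\|(x^k,s^k)-(\hat x,\hat s)\|\le\varepsilon$, where $s^k=c-A^\top y^k$.

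### 3.2 Lower bounds when $m$ is proportional to $n$

Define the probability density
$$
\varrho(t)=\cos^2\big(\pi(t-2)/2\big),\qquad 1\le t\le3 .
$$

**Theorem 3.1.** *Fix $\alpha\in(0,1/2]$ and $\gamma\in(0,1/10]$. Let $n$ be sufficiently large, let $\alpha n\le m\le(1-\alpha)n$, and put $\zeta=L^2/m$. Let the components of $u^1$ be uniform on $[0,\zeta]\cup[1,2-\zeta]$, and let those of $u^2$ have density $\varrho$. Then, for every $\delta\in[n^{-1/\gamma},1-\gamma]$,*
$$
\Pr\left[\min\{T_{basis},T_{opt}(n^{-\gamma})\}\ge\frac{n^{1.5-\gamma}}{\delta}\right]\ge\delta .
$$

These densities are at most one, and $c_0\le4$. Hence no bound of the form $\widetilde O(n^a/\delta)$ with $a<1.5$ can hold throughout the model, whatever its dependence on $c_0$. This is true already for $m=n/2$ and $\delta=1/2$.

The theorem also separates the two stages. For $\varepsilon=n^{-O(1)}$, the Stage-II bound of [19] is nearly linear in $n$, whereas Stage I takes at least $n^{1.5-\gamma}$ iterations on most of these instances.

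Theorem 3.1 follows from a result for a fixed primal solution.

**Theorem 3.2.** *Let $\alpha,\gamma,m,n$ and $u^2$ be as in Theorem 3.1, and let $\zeta\le n^{-2/3}$. Fix $u^1$ and a set $S\subset\Theta$ with $L\le|S|\le L^3$. Suppose that $\hat x_i\in[n^{-1/\gamma},\zeta]$ for $i\in S$ and $\hat x_i\in[1,3]$ for $i\in\Theta\setminus S$. Then, for every $\delta\in[n^{-1/\gamma},1-\gamma]$,*
$$
\Pr\left[\min\{T_{basis},T_{opt}(n^{-\gamma})\}\ge\frac{n^{0.5-\gamma}}{\zeta\,\delta}\right]\ge\delta .
$$

The disparity ratio of [19] is $\phi=\frac1n\sum_iu_i/\min_iu_i$. If the components in $S$ lie in $[\zeta/2,\zeta]$, then $\phi\asymp1/\zeta$, and the bound is $\Omega(n^{0.5-\gamma}\phi/\delta)$. Thus linear dependence on $\phi$ is necessary, and logarithmically many small components are enough to cause it.

### 3.3 Lower bounds for distributions that do not depend on $n$

When $m$ is smaller than $n$ by a polylogarithmic factor, two fixed distributions suffice and there is no loss of $n^{\gamma}$.

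**Theorem 3.3.** *Let the components of $u^1$ be uniform on $[0,1]$ and those of $u^2$ be uniform on $[1,2]$. There is an absolute constant $C$ such that, for fixed $\gamma>0$, sufficiently large $n$, $\sqrt n\le m\le n/L^7$ and $\delta\in[n^{-1/\gamma},1/C]$,*
$$
\Pr\left[T_{basis}\ge\frac{m\sqrt n\,\ln(1/\delta)}{C\delta}\right]\ge\delta .
$$

The last result concerns the distribution used in the experiments of [19].

**Theorem 3.4.** *Fix $1\le m<n$, and let the components of $u$ be absolute values of standard Gaussians. Then $\liminf_{t\to\infty}t\Pr[T_{basis}\ge t]>0$. In particular, $\mathrm E[T_{basis}]=\infty$.*

## 4. Helper Lemmas

### 4.1 The centered iteration

Put $G=A/\sqrt n=(B,N)$, where $B$ is $m\times m$, and let $g_j$ be the $j$th column of $G$. From now on we use the coordinates
$$
z=(p,q)=\big(x-\hat x,\ \sqrt n(y-y^\star)\big)
$$
and write $\sigma$ for $n$ times the original dual step size. This changes neither the $M$-norm nor the restart times. A step $z^+=\mathsf T(z)$ becomes
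$$
p^+=p+\tau(G^\top q-\hat s+\nu),\qquad q^+=q-\sigma G(2p^+-p), \tag{4.1}
$$
where the projection term satisfies $\nu\ge0$, $x^+\ge0$ and $\nu^\top x^+=0$. The optimum is $z=0$, and $z^0=(-\hat x,(GG^\top)^{-1}G\hat s)$.

Call an instance *regular* if $B$ is invertible, $u\in(0,3]^n$, and all singular values of $G$ are $\asymp1$. Under the assumptions of Theorems 3.1–3.3 this holds w.o.p., and we assume it throughout. Then $\tau,\sigma\asymp1$, $\|\cdot\|_M\asymp\|\cdot\|$ and $\|z^0\|\lesssim\sqrt n$.

The gap function is
$$
\mathcal G(z,z'):=\mathcal L(x,y')-\mathcal L(x',y)=\hat s^\top(p-p')-q'^\top Gp+q^\top Gp' .
$$
It is antisymmetric and affine in each argument. Equation (4.1) is equivalent to
$$
M(z-z^+)=(\hat s-\nu-G^\top q^+,\ Gp^+). \tag{4.2}
$$
This gives two standard facts [1]. First, $\mathsf T$ is nonexpansive in the $M$-norm. Second, whenever $x'\ge0$,
$$
2\mathcal G(z^+,z')\le\|z-z'\|_M^2-\|z^+-z'\|_M^2-\|z^+-z\|_M^2 . \tag{4.3}
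$$
In particular, $R_\ell:=\|z_{[\ell]}\|_M$ bounds the $M$-norm of every later iterate.

We will compare runs that have the same *schedule*, meaning the same restart times. Suppose the second run uses a map $\mathsf T'$ that is nonexpansive in a norm $\asymp\|\cdot\|$. Induction and convexity give
$$
\|z^k-z'^k\|\lesssim\|z^0-z'^0\|+\sum_{t<k}\|\mathsf T(z^t)-\mathsf T'(z^t)\| . \tag{4.4}
$$
For example, changing $(G,\tau,\sigma)$ by a sufficiently small amount $\theta$, and recomputing $z^0$, changes $z^k$ by $O((k+1)\theta\sqrt n)$.

**Lemma 4.1.** *We have $\rho_1\lesssim\sqrt n$. For $\ell\ge1$ with $z_{[\ell]}\ne0$:*

1. *Loop $\ell$ ends, $\rho_{\ell+1}\le\rho_\ell/e$, and $t_{\ell+1}\lesssim\sqrt n/\rho_\ell$.*
2. *At $z=z_{[\ell]}$, we have $\hat s^\top x+\sqrt n\|Gp\|+\sum_{i\in\Theta}\hat x_i|g_i^\top q|\lesssim\sqrt n\rho_\ell$.*
3. *$\|z_{[\ell+1]}-z_{[\ell]}\|_M^4\lesssim R_{\ell-1}^2(R_\ell^2-R_{\ell+1}^2)$.*

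The proof is in Appendix A. Part 3 says that a loop cannot move far without reducing the error.

To limit the number of schedules, **we analyze the truncated run**, in which all restarts after the $\lfloor L^2\rfloor$th are suppressed. Lemma 4.3 will show that this run agrees with rPDHG for as long as we need it.

### 4.2 Lemmas on random matrices

Write $B=U\Sigma V^\top$ with singular values $\varsigma_1\le\dots\le\varsigma_m$. The factors can be taken independent, with $U$ and $V$ Haar distributed. Let $U_h$ and $V_h$ consist of their first $h$ columns. Let $\bar\tau,\bar\sigma$ be the step sizes computed from the deterministic singular values $1\pm\sqrt{m/n}$.

**Lemma 4.2.** *For all $t>0$, $\Pr[\|B^{-1}\|\ge t]\le3\sqrt{mn}/t$. If $\alpha n\le m\le(1-\alpha)n$, then w.o.p.:*

1. *$|\tau-\bar\tau|+|\sigma-\bar\sigma|\le n^{-0.6}$.*
2. *$\varsigma_h\asymp h/n$ for all $L^2\le h\le m$.*
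3. *For these $h$, for $\Gamma_h\in\{V_h^\top,U_h^\top N\}$ and for all $v$,*
$$
\sqrt n\|\Gamma_hv\|\lesssim\sqrt h\|v\|+\sqrt L\|v\|_1,\qquad \sqrt h\|v\|\lesssim\sqrt n\|\Gamma_hv\|+\sqrt L\|v\|_1 .
$$

*Proof.* The first bound is from [14]. For part 1, eigenvalue rigidity [4] places the extreme singular values of $G$ within $n^{-2/3+\epsilon}$ of $1\pm\sqrt{m/n}$ w.o.p., for each fixed $\epsilon>0$. Part 2 is Szarek's estimate [15]. It fails with probability $e^{-\Omega(h)}$ for each $h$; see also [18, Corollary 1.11].

For part 3, let $Z$ be a standard Gaussian matrix with $h$ rows and at most $n$ columns. There is an $r\asymp h/L$ such that, with probability $1-e^{-\Omega(h)}$, $\|Zv\|\asymp\sqrt h\|v\|$ for all $r$-sparse $v$ [3]. Split a general $v$ into blocks of size $r$ in order of decreasing magnitude. The norms of the blocks after the first sum to at most $\|v\|_1/\sqrt r$. This gives both inequalities with $Z$ in place of $\sqrt n\Gamma_h$.

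The matrix $\sqrt nU_h^\top N$ is standard Gaussian. The matrix $V_h^\top$ has the law of $(ZZ^\top)^{-1/2}Z$ with $Z\in\mathbb R^{h\times m}$, and for $h\le m/2$ the singular values of $Z$ are $\asymp\sqrt n$. For $h>m/2$, use $\|V_{\lfloor m/2\rfloor}^\top v\|\le\|V_h^\top v\|\le\|v\|$. ∎

### 4.3 A deterministic lower bound

Define
$$
\lambda(z)=-B^{-1}(q+\sigma Gp).
$$
The coordinate $\lambda_i$ tracks the position along the dual edge associated with $i\in\Theta$. By (4.1),
$$
\lambda(z^+)=\lambda(z)+\sigma\big(p^+_\Theta+B^{-1}Nx^+_{\bar\Theta}\big). \tag{4.5}
$$

Let $\mathcal T$ be the linear map on $(p_\Theta,q)$ obtained from (4.1) by setting $x_{\bar\Theta}=x^+_{\bar\Theta}=0$ and $\nu_\Theta=0$. By (4.2), it is the resolvent of an operator that is skew-adjoint in the $M$-inner product, so it is normal in that inner product. The singular value decomposition of $B$ shows that its eigenvalues are
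$$
1-\theta_h^2\pm\mathrm i\,\theta_h\sqrt{1-\theta_h^2},\qquad\theta_h=\sqrt{\tau\sigma}\,\varsigma_h . \tag{4.6}
$$
They have modulus $\sqrt{1-\theta_h^2}$ and lie at distance $\theta_h$ from $1$.

In the next lemma, $L$ may be any sufficiently large number.

**Lemma 4.3.** *Let $t^\circ\le T$ be zero or a restart time. Let $i\in\Theta$ and $\lambda^\circ=\lambda_i(z^{t^\circ})>0$. Suppose that:*

- *$\tilde x^k_{\bar\Theta}=0$ for $t^\circ<k\le3T$;*
- *$L^5\|B^{-1}\|\le T\le\lambda^\circ/(6\sigma\hat x_i)$;*
- *$n$, $\|B^{-1}\|$, $1/\min_ju_j$ and $1/\lambda^\circ$ are at most $e^{O(L)}$.*

*Then the truncated run equals rPDHG up to time $3T$, we have $\lambda_i(z^k)\ge\lambda^\circ/2$ for $t^\circ\le k\le3T$, and $T_{basis}\ge T$.*

*Proof.* Since $p_i^+\ge-\hat x_i$, (4.5) shows that each step lowers $\lambda_i$ by at most $\sigma\hat x_i$. Averaging preserves lower bounds on a linear function. Hence $\lambda_i(z^k)\ge\lambda^\circ/2$ on $[t^\circ,3T]$.

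Suppose the $\lfloor L^2\rfloor$th restart occurs by time $3T$. Parts 1 and 2 of Lemma 4.1 then give $\|z^k\|\le e^{-L^2+O(L)}$ from that restart on. This contradicts the bound on $\lambda_i$, so truncation has no effect up to time $3T$.

Now suppose $T_{basis}<T$. The interval $[T,3T]$ contains at least $T/L^2$ consecutive times without a restart. On this stretch the iteration is $\mathcal T$.

By (4.6), for some $r\asymp\|B^{-1}\|$ the map $\mathcal A=r^{-1}\sum_{t<r}\mathcal T^t$ has $M$-norm at most $1/e$. Apply $\mathcal A^{\lceil L^2\rceil}$ to the first iterate of the stretch. The result has norm at most $e^{-L^2+O(L)}$. It is also a convex combination of iterates in the stretch, so it satisfies $\lambda_i\ge\lambda^\circ/2$. This is a contradiction. ∎

### 4.4 Leaving out one column

For a column $j$, let $z^{(j),k}$ be the run with the same step sizes and schedule in which $p_j$ is held at zero. Its initial $q$-part is $(G_{-j}G_{-j}^\top)^{-1}G_{-j}\hat s_{-j}$, where $-j$ denotes deletion of index $j$. Its other primal coordinates start at $-\hat x_{-j}$. Put
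$$
w^k=z^k-z^{(j),k},\qquad a^k=g_j^\top q^{(j),k}.
$$

**Lemma 4.4.** *Let $m\le(1-\alpha)n$. W.o.p., for all $j$ and all $k\le e^{L^2}$:*

1. *$|a^k|\le L^3n^{-1/2}(\|q^{(j),k}\|+n^{-1})$.*
2. *$\|\tilde w^{k+1}\|_M^2\le\|w^k\|_M^2+2(a^k-\hat s_j)\tilde p_j^{k+1}$.*
3. *$\|w^0\|\lesssim\hat x_j+\|g_j\|(1+|a^0|)$.*
4. *$\|w^k\|+\|\tilde w^{k+1}\|+|g_j^\top q^k|\lesssim L^3(k+1)$.*

*Proof.* W.o.p. the singular values of every $G_{-j}$ are $\asymp1$. The modified step is $M$-nonexpansive and fixes $0$, so $\|z^{(j),k}\|\lesssim\|z^{(j),0}\|\lesssim\sqrt n$.

For fixed step sizes and a fixed schedule, $v=q^{(j),k}$ is independent of $g_j$. Hence $\Pr[|g_j^\top v|>L^3\|v\|/\sqrt n]\le e^{-L^6/2}$. Restrict the step sizes to a grid of mesh $e^{-3L^2}$. There are then at most $e^{2L^4}$ choices of step sizes, schedule, $j$ and $k$, so a union bound covers all of them. By (4.4), rounding the actual step sizes to the grid changes $v$ by at most $e^{-L^2}$. This proves part 1.

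The modified run satisfies (4.2) with $a^k$ in place of $\hat s_j-\nu_j$. Subtract the two versions of (4.2) and take the inner product with $\tilde w^{k+1}$. The terms containing $G$ cancel. Each coordinate other than $j$ contributes a nonnegative amount, by complementarity. Coordinate $j$ contributes
$$
(\hat s_j-\nu_j-a^k)\tilde p_j^{k+1}\ge(\hat s_j-a^k)\tilde p_j^{k+1}.
$$
This proves part 2.

Part 3 follows from $GG^\top(q^0-q^{(j),0})=g_j(\hat s_j-a^0)$.

Finally, $\hat s_j\tilde p_j^{k+1}\ge0$ and $|\tilde p_j^{k+1}|\le\|\tilde w^{k+1}\|$. Thus part 2 gives $\|\tilde w^{k+1}\|_M\le\|w^k\|_M+C|a^k|$. Since $|a^k|\lesssim L^3$, part 4 follows. ∎

## 5. Proof of Theorems 3.1 and 3.2

We work under the assumptions of Theorem 3.2.

**Roadmap of the proof.** To apply Lemma 4.3, we need a restart after which all nonbasic variables stay at zero, and at which $\lambda_i$ is large for some $i\in S$.

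- Steps 1–3 show that the error shrinks by any tame factor in tame time.
- Step 4 deduces that the nonbasic variables then vanish.
- Steps 5 and 6 show that this happens too early for the method to remove its error along the flat edges.
- Step 7 combines these facts.

For $\omega\le\alpha$, let $P_\omega$ be the orthogonal projection that sets $p_{\bar\Theta}$ to zero and projects $p_\Theta$ and $q$ onto the ranges of $V_h$ and $U_h$, where $h=\lceil n\omega\rceil$.

**Step 1. A small residual confines the error to small singular values.** Put
$$
\operatorname{res}(z)=\frac1n\big(\|p_{\bar\Theta}\|_1+\sqrt n\|Gp\|+\|B^\top q\|_1\big).
$$

**Lemma 5.1.** *W.o.p., if $n^{-1/4}\le\omega\le\omega'\le\alpha$, $\|z\|\lesssim\sqrt n$ and $\operatorname{res}(z)\lesssim\omega$, then $\|z-P_{\omega'}z\|\lesssim\sqrt{Ln\omega/\omega'}$.*

*Proof.* Let $(a,v,f,\Gamma_h)$ be either of
$$
(U^\top q,\ B^\top q,\ 0,\ V_h^\top),\qquad (V^\top p_\Theta,\ -p_{\bar\Theta},\ U^\top Gp,\ U_h^\top N).
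$$
In both cases $(\Sigma a)_{1:h}=\Gamma_hv+f_{1:h}$, with $\|v\|_1\lesssim n\omega$ and $\|f\|\lesssim\sqrt n\omega$.

For $h=\lceil n\omega\rceil$, Lemma 4.2(2) gives $\|\Gamma_hv\|\lesssim\sqrt n\omega$. Lemma 4.2(3) then gives $\|v\|\lesssim\sqrt{Ln\omega}$, which in particular bounds $p_{\bar\Theta}$.

For any $h\ge n\omega$, the coordinates of $a$ with indices in $(h,2h]$ therefore have norm at most
$$
C\,\frac nh\big(\sqrt{hL\omega}+\sqrt{Ln}\,\omega\big)\lesssim n\sqrt{L\omega/h}.
$$
Sum this bound over $h=2^r\lceil n\omega'\rceil$, $r\ge0$. ∎

**Step 2. Early iterates cannot concentrate on those singular values.**

**Lemma 5.2.** *W.o.p., $\|P_\omega z^k\|\lesssim((k+1)\omega)^{1/3}\sqrt n$ for all $k\ge0$ and $n^{-1/4}\le\omega\le\alpha$.*

*Proof.* Put $\theta=((k+1)\omega)^{1/3}$. We may assume that $\theta$ is smaller than a suitable constant. Let $h=\lceil n\omega\rceil$ and $h'=\lceil n\theta/(k+1)\rceil$, so that $h/h'\asymp\theta^2$.

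Form $B'$ by replacing the $h'$ smallest singular values of $B$ with zero. Let $z'$ be the run with matrix $(B',N)$ and step sizes $\bar\tau,\bar\sigma$. For the actual schedule, (4.4) and Lemma 4.2 give $\|z^k-z'^k\|\lesssim\theta\sqrt n$.

For a fixed schedule, $z'^k$ is determined by $(B',N,\hat s)$. Given these data, $U_{h'}$ and $V_{h'}$ are uniformly distributed orthonormal bases of the left and right kernels of $B'$. Therefore
$$
\|P_\omega z'^k\|\lesssim\sqrt{h/h'}\,\|z'^k\|
$$
with probability $1-e^{-\Omega(h)}$. Since $h\ge n^{3/4}$ and $k\le n^{1/4}$, a union bound covers all $h$, $h'$, $k$ and all $e^{O(L^3)}$ schedules. ∎

**Step 3. The error decreases.** Steps 1 and 2 together force the restart points to keep moving. By Lemma 4.1(3), this motion reduces the error.

**Lemma 5.3.** *Let $\eta\le1/L$ with $1/\eta$ tame, and put $v=\ln(1/\eta)$. W.o.p., the first index $\ell$ with $R_\ell<\eta\sqrt n$ satisfies $\ell\le v^7$ and $t_\ell\le e^{v^9}$.*

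We denote this restart time by $t(\eta)$. Its upper bound $e^{v^9}$ is tame.

*Proof.* Put $\Lambda=\eta^{-4}$, $\omega_0=1$, and $\omega_\ell=\rho_\ell/\sqrt n$ for $\ell\ge1$. Lemma 4.1 gives $t_{\ell+1}\lesssim1/\omega_\ell$. All components of $u$ outside $S$ are at least $1$, so it also gives
$$
\operatorname{res}(z_{[\ell]})\lesssim\omega_\ell+\sqrt{|S|/n}\qquad(\ell\ge1).
$$
Suppose $\omega_\ell\ge n^{-1/5}$, and let $P=P_{\omega_\ell/\Lambda}$. Lemmas 5.2 and 5.1 give
$$
\|Pz_{[\ell+1]}\|=o(\eta\sqrt n),\qquad
\|z_{[\ell']}-Pz_{[\ell']}\|=o(\eta\sqrt n)\quad\text{if }\omega_{\ell'}\le\omega_\ell/\Lambda^2. \tag{5.1}
$$

Taking $\ell'=\ell+1$ shows that $R_{\ell+1}\ge\eta\sqrt n$ implies $\omega_{\ell+1}>\omega_\ell/\Lambda^2$. By induction,
$$
\omega_\ell\ge\Lambda^{-2\ell}\ge n^{-1/5}\qquad\text{whenever }\ell\le v^7\text{ and }R_\ell\ge\eta\sqrt n. \tag{5.2}
$$

Let $J=\lceil8v\rceil$. Suppose that $\ell\ge1$, $\ell+J\le v^7$ and $R_{\ell+J}\ge\eta\sqrt n$. Since $\omega_{\ell+J}\le\omega_\ell/\Lambda^2$, (5.1) gives
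$$
\|z_{[\ell+J]}-z_{[\ell+1]}\|\gtrsim R_{\ell+J}.
$$
Either $R_{\ell+J}\le R_\ell/2$, or one of the intervening loops moves by $\Omega(R_\ell/J)$. In the second case we apply Lemma 4.1(3). In both cases,
$$
R_{\ell+J}^2\le\big(1-\Omega(J^{-4})\big)R_\ell^2 .
$$
Since $R_1\lesssim\sqrt n$, the error falls below $\eta\sqrt n$ within $O(J^5v)=O(v^6)$ restarts. At the first such restart, (5.2) gives $t_\ell\lesssim1/\omega_{\ell-1}\le e^{8v^8}$. ∎

**Step 4. The nonbasic variables vanish.** At tame times the Euclidean error is still $n^{1/2-o(1)}$, while the dual slacks are of constant size. We therefore need an argument for each coordinate.

**Lemma 5.4.** *There is a tame integer $k_*$ such that w.o.p. $\tilde x^k_{\bar\Theta}=0$ for all $k_*\le k\le e^{L^2}$.*

*Proof.* Fix $j\in\bar\Theta$ and use the notation of Lemma 4.4. All estimates below hold for every $j$ simultaneously.

*(i) The two runs stay close.* By Lemmas 4.4(4) and 5.3, there is a tame integer $\Delta$ that bounds $\|w^k\|_M$ and $\|\tilde w^k\|_M$ up to time $t(L^{-4})$.

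From then on, $\|w^k\|_M\le\Delta$ implies $|a^k|\le1/4$, by Lemma 4.4(1). Since $\hat s_j\ge1$, Lemma 4.4(2) gives
$$
\|\tilde w^{k+1}\|_M^2\le\|w^k\|_M^2-\tilde x_j^{k+1}.
$$
Hence $\|w^k\|_M\le\Delta$ at all times. Moreover, in each loop starting at or after $t(L^{-4})$,
$$
\sum_k\tilde x_j^k\le\Delta^2. \tag{5.3}
$$

*(ii) A recursion for the feedback of column $j$.* For a vector $f$ in the $(p_\Theta,q)$ variables, let $\varphi_r(f)$ be the inner product of $g_j$ with the $q$-part of $\mathcal T^rf$. We apply $\varphi_r$ to $w^k$ by ignoring its nonbasic coordinates. Thus
$$
g_j^\top q^k=a^k+\varphi_0(w^k).
$$
Put $D=(L^4\Delta)^4$. By (4.6) and Lemma 4.2(2),
$$
\|\mathcal T^D\|_F^2\lesssim L^2+\sum_{h\ge1}e^{-\Omega(Dh^2/n^2)}\lesssim n/\sqrt D .
$$
Define $f_l=(e_l,-2\sigma g_l)$ for $l\in\Theta$ and $f_l=(0,g_l)$ for $l\in\bar\Theta$.

For fixed step sizes, $\mathcal T$ and all $f_l$ with $l\ne j$ are independent of $g_j$. Apply the union bound from the proof of Lemma 4.4(1) to the columns of $\mathcal T^D$ and to the vectors $\mathcal T^rf_l$. W.o.p.,
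$$
|\varphi_D(w)|\lesssim L^3D^{-1/4}\Delta=\frac1L\quad(\|w\|_M\le\Delta),\qquad
|\varphi_r(f_l)|\lesssim\frac{L^3}{\sqrt n}\quad(l\ne j,\ r\le D). \tag{5.4}
$$

Both runs satisfy
$$
(p_\Theta^+,q^+)=\mathcal T(p_\Theta,q)+\tau\sum_{l\in\Theta}\nu_lf_l-\sigma\sum_{l\in\bar\Theta}(2x_l^+-x_l)f_l . \tag{5.5}
$$
Let $\eta=1/(L^5D\Delta)$. From time $t(\eta)$ on, both runs have norm $O(\eta\sqrt n)$.

For $l\in\Theta\setminus S$, having $\nu_l>0$ requires $p_l+\tau g_l^\top q<-1$. For $l\in\bar\Theta$, having $x_l^+>0$ requires $p_l+\tau g_l^\top q>\tau$. Thus $\nu_\Theta$ and $x^+_{\bar\Theta}$ have $O(\eta^2n)$ nonzero entries in each run.

Their differences between the two runs have Euclidean norm $O(\Delta)$, and hence $\ell_1$ norm $O(\eta\sqrt n\Delta)$. This $\ell_1$ bound is preserved by averaging. Subtract the two versions of (5.5) and use (5.4). For $k>t(\eta)$ and $r<D$, we obtain
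$$
|\varphi_r(\tilde w^{k+1})-\varphi_{r+1}(w^k)|\lesssim\frac1{L^2D}+x_j^k+\tilde x_j^{k+1}. \tag{5.6}
$$

*(iii) An invariant convex set.* For $\beta\in\{1/8,1/4\}$, call a state *$\beta$-quiet* if
$$
x_j\le\frac1{L^2D},\qquad|\varphi_r(w)|\le\beta+\frac{D-r}{LD}\quad(0\le r\le D).
$$
At a quiet state after time $t(\eta)$, we have $g_j^\top q\le1/2+1/L$. Since $\hat s_j\ge1$, the next step gives $x_j^+=0$. By (5.4) and (5.6), the resulting state is again $\beta$-quiet. Averages of $\beta$-quiet states are also $\beta$-quiet.

*(iv) Entering this set.* Put $k'=(D+1)\lceil L^2D\Delta^2\rceil$ and $k''=\lceil L\rceil\Delta k'$. There are at most $L^2$ restarts. Hence some loop with at least $k''$ steps starts in $[t(\eta),t(\eta)+L^2k'']$.

By (5.3), its first $k'$ iterates contain $D+1$ consecutive ones whose values of $x_j$ sum to at most $1/(L^2D)$. Iterate (5.6) across this block and use (5.4). At its last iterate, $|\varphi_r(w)|\lesssim1/L$ for all $r\le D$, so that iterate is $1/8$-quiet. All later iterates of the loop are therefore $1/8$-quiet and have $x_j=0$.

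If this loop ends, its average has $x_j\le\Delta^2/k''\le1/(L^2D)$. The first $k'$ iterates contribute only $O(\Delta k'/k'')=O(1/L)$ to each $\varphi_r$. The next restart point is therefore $1/4$-quiet, and so are all later states.

We may take $k_*$ to be a tame upper bound on $t(\eta)+(L^2+1)k''$. ∎

**Step 5. Error in a left kernel persists.**

**Lemma 5.5.** *Fix $G'=(B',N)$ with singular values $\asymp1$ and $\bar\tau\bar\sigma\|G'\|^2\le1/2$. Let $W\in\mathbb R^{m\times h}$ have orthonormal columns and satisfy $B'^\top W=0$. Fix a schedule and $k\ge1$ with $h\ge Lk^2$. Let $z'$ be the run with data $(G',\bar\tau,\bar\sigma)$. With probability $1-e^{-\Omega(h/k^2)}$ over $u^2$, the vector*
$$
F=W^\top(q'^k+\bar\sigma G'p'^k)
$$
*satisfies $\|F\|\gtrsim\sqrt h$.*

*Proof.* Regard $F$ as a function of $u^2\in\mathbb R^d$. It is $O(k)$-Lipschitz by (4.4).

Let $\Gamma=W^\top N$. Adding $\Gamma^\top y$ to $u^2$ adds $G'^\top Wy$ to $\hat s$. By (4.1) and the formula for $z^0$, this adds $Wy$ to every $q'^t$ and leaves every $p'^t$ unchanged. Thus $F(u^2+\Gamma^\top y)=F(u^2)+y$, and $(\nabla F)\Gamma^\top=I_h$ almost everywhere.

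Let $\psi_j=-(\ln\varrho)'(u_j^2)$. These variables are independent, with mean zero and variance $\pi^2$. Since $\varrho$ vanishes at both endpoints, integration by parts gives
$$
\mathrm E\langle F,\Gamma\psi\rangle=\mathrm E\operatorname{tr}\big((\nabla F)\Gamma^\top\big)=h .
$$
Also $\mathrm E\|\Gamma\psi\|^2=\pi^2\|\Gamma\|_F^2\lesssim h$. By Cauchy–Schwarz, $\mathrm E\|F\|^2\gtrsim h$.

Finally, $-(\ln\varrho)''\ge\pi^2/2$, so the law of $u^2$ is strongly log-concave. Under such a law, an $O(k)$-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-\Omega(t^2/k^2)}$ [17, Chapter 3]. Apply this to $\|F\|$. ∎

As a first application, w.o.p., for all $k\ge1$ up to any given tame bound,
$$
\|z^k\|\gtrsim\sqrt n/(Lk). \tag{5.7}
$$
To see this, take $h=\lceil n/(Lk)^2\rceil$, $W=U_h$ and $B'=(I-WW^\top)B$. Lemma 5.5 and a union bound over schedules give $\|z'^k\|\gtrsim\sqrt n/(Lk)$. On the other hand, (4.4) gives $\|z^k-z'^k\|\lesssim\sqrt n/(L^2k)$.

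Now define
$$
t^\circ=t\big(1/(L^2k_*)\big).
$$
By (5.7), $t^\circ>k_*$. By Lemma 5.3, $t^\circ\le k_{**}$ for some tame $k_{**}$, and only $(\ln L)^{O(1)}$ restarts occur up to $t^\circ$. Hence the schedule ending at $t^\circ$ belongs w.o.p. to a deterministic list of tame size $\mathcal N$.

**Step 6. The position along a flat edge.** Put $h=\lceil L^3k_{**}^2\rceil$, which is tame. Fix $S'$ with $S\subset S'\subset\Theta$ and $|S'|=h$.

Let $W$ be an orthonormal basis of the orthogonal complement of $\{g_l:l\in\Theta\setminus S'\}$, chosen as a function of those columns. Define
$$
H=W^\top B_{S'},\qquad G'=\big((I-WW^\top)B,\ N\big).
$$
The $h\times h$ matrix $H$ has independent Gaussian entries of variance $1/n$. It is independent of $(G',W,\hat s)$. Moreover,
$$
(B^{-1}y)_{S'}=H^{-1}W^\top y\qquad\text{for all }y. \tag{5.8}
$$
Let $\varsigma_H$ be the smallest singular value of $H$.

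**Lemma 5.6.** *There is an event $\mathcal E$ with $\Pr[\mathcal E\mid\varsigma_H]\ge1-o(1)$, uniformly in $\varsigma_H$, such that w.o.p. $\mathcal E$ implies*
$$
\max_{i\in S}\lambda_i(z^{t^\circ})\ge n^{-o(1)}/\varsigma_H .
$$

*Proof.* We first show that removing $H$ barely changes the early run.

For a unit vector $y$, the vector $B^\top Wy$ is supported on $S'$. Hence $(0,\sqrt nWy)$ has residual $O(\sqrt{h/n})$. Apply Lemma 5.1 with $\omega=n^{-1/4}$ and $\omega'=n^{-3/20}$, and apply Lemma 5.2 to $P_{\omega'}$. Together they give
$$
\|W^\top q^k\|\le n^{0.45+o(1)}\qquad(k\le k_{**}).
$$
By Lemma 4.4(4), the vectors $p^k_{S'}$, $\tilde p^{k+1}_{S'}$ and $B_{S'}^\top q^0$ have norm at most $n^{o(1)}$. Also $\|H\|\le n^{-1/2+o(1)}$ w.o.p.

Let $z'$ use $(G',\bar\tau,\bar\sigma)$ and the actual schedule. The matrix $E=G-G'$ equals $WH$ on the columns $S'$ and is zero elsewhere. Consequently,
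$$
\|\mathsf T(z^k)-\mathsf T'(z^k)\|\lesssim\|H\|\big(\|W^\top q^k\|+\|p^k_{S'}\|+\|\tilde p^{k+1}_{S'}\|\big)+n^{-0.1}\le n^{-0.05+o(1)}.
$$
The initial points differ by at most $n^{-0.05+o(1)}$ as well, because $G\hat s=G'\hat s$ and therefore
$$
G'G'^\top(q'^0-q^0)=EG^\top q^0+G'E^\top q^0.
$$
Let $F$ be the vector of Lemma 5.5 at time $t^\circ$. By (4.4) and (5.8), w.o.p.,
$$
\|\lambda_{S'}(z^{t^\circ})+H^{-1}F\|\le n^{-0.04}/\varsigma_H . \tag{5.9}
$$

The actual schedule depends on $H$, so we treat all $\mathcal N$ candidate schedules together. Let $\Xi$ be the set of their vectors $F$ that satisfy the lower bound of Lemma 5.5. This set is independent of $H$. W.o.p. it contains the vector for the actual schedule, since $h/k_{**}^2\ge L^3$.

Write $H=U_H\Sigma_HV_H^\top$ with independent Haar factors. Condition on $\Xi$ and $\Sigma_H$, and let $u_H$ be the left singular vector for $\varsigma_H$. For $F\in\Xi$, we have $\Pr[|u_H^\top F|\le t]\lesssim t$. Thus, with conditional probability $1-O(1/L)$,
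$$
\|H^{-1}F\|\ge\frac1{L\mathcal N\varsigma_H}\qquad\text{for all }F\in\Xi .
$$

Given also $U_H$, the direction of each $-H^{-1}F$ is uniform on the sphere. Representing it as a normalized Gaussian vector shows that some coordinate in $S$ is at least $1/(2\sqrt h)$, except with probability $e^{-\Omega(|S|)}$. Since $|S|\ge L$ and $\mathcal N$ is tame, this holds for all $F\in\Xi$ with probability $1-o(1)$.

Let $\mathcal E$ be the intersection of these two events. On $\mathcal E$, (5.9) gives
$$
\max_{i\in S}\lambda_i(z^{t^\circ})\ge\frac1{\varsigma_H}\left(\frac1{2\sqrt hL\mathcal N}-n^{-0.04}\right)=\frac{n^{-o(1)}}{\varsigma_H}.\qquad∎
$$

**Step 7. Completing the proofs.**

*Proof of Theorem 3.2.* The value $\varsigma_H$ is at most the distance from one column of $H$ to the span of the others. This distance has the law of $|Z|/\sqrt n$, where $Z$ is a standard Gaussian. By concavity of the distribution function of $|Z|$, for $\delta\le1-\gamma$,
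$$
\Pr[\varsigma_H\le L\delta/\sqrt n]\ge\Pr[|Z|\le L\delta]\ge(1-o(1))\frac\delta{1-\gamma}.
$$
Also $\Pr[\|B^{-1}\|>Ln/\delta]\le3\delta/L$. Since $\delta\ge n^{-1/\gamma}$, all the exceptional events above have total probability $o(\delta)$.

By Lemma 5.6, with probability at least $\delta$, all the preceding estimates hold, $\|B^{-1}\|\le Ln/\delta$, and some $i\in S$ satisfies
$$
\lambda_i(z^{t^\circ})\ge n^{-o(1)}/\varsigma_H\ge n^{1/2-o(1)}/\delta .
$$

Take $T=n^{1/2-\gamma}/(\zeta\delta)$. It is polynomially bounded, and $T\ge n^{7/6-\gamma}/\delta\ge L^5\|B^{-1}\|$. Since $\hat x_i\le\zeta$ and $t^\circ>k_*$, Lemma 5.4 shows that all hypotheses of Lemma 4.3 hold. Hence $T_{basis}\ge T$.

By (5.8), row $i$ of $B^{-1}$ has norm at most $1/\varsigma_H$. Lemma 4.3 therefore gives
$$
\|z^k\|\gtrsim\varsigma_H\lambda_i(z^k)\ge n^{-o(1)}\qquad(t^\circ\le k\le3T).
$$
Earlier times are covered by (5.7) and $\|z^0\|\ge\|\hat x\|$. Since $\|(x^k,s^k)-(\hat x,\hat s)\|\asymp\|z^k\|$, we also have $T_{opt}(n^{-\gamma})\ge T$. ∎

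*Proof of Theorem 3.1.* The number of components of $u^1$ in $[0,\zeta]$ is binomial with mean $L^2$. With probability $1-o(1)$, it lies in $[L,L^3]$ and all components of $u^1$ exceed $n^{-2}$.

Condition on such a $u^1$. Apply Theorem 3.2 with $\gamma/2$ in place of $\gamma$ and $\delta'=\delta(1-\gamma/2)/(1-\gamma)$ in place of $\delta$. For large $n$, we have $(1-o(1))\delta'\ge\delta$ and $n^{1/2-\gamma/2}/(\zeta\delta')\ge n^{3/2-\gamma}/\delta$. ∎

## 6. Proof of Theorems 3.3 and 3.4

In both proofs the nonbasic variables never become positive, so Lemma 4.3 applies with $t^\circ=0$. We use
$$
\lambda(z^0)=-B^{-1}q^0+\sigma\hat x_\Theta\ge-B^{-1}q^0 . \tag{6.1}
$$

*Proof of Theorem 3.3.* W.o.p., $\|z^{(j),0}\|\lesssim\sqrt m$ and $\|g_j\|\lesssim\sqrt{m/n}$ for every $j\in\bar\Theta$. Lemma 4.4(1) then gives $|a^k|\lesssim L^3\sqrt{m/n}=o(1)$. Parts 2 and 3 of that lemma give $\|w^k\|_M\le\|w^0\|_M=o(1)$. Hence $g_j^\top q^k=o(1)<\hat s_j$, and all nonbasic variables remain zero up to time $e^{L^2}$.

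Let $i$ index the smallest component of $u^1$. Then $\|B^{-\top}e_i\|=\sqrt n/|Z|$, where $|Z|$ is folded Gaussian and independent of $u$.

Write $N=(NN^\top)^{1/2}Q$, where $Q$ has uniformly distributed orthonormal rows and is independent of $NN^\top$. Then
$$
(B^{-1}q^0)_i=v^\top Qu^2,\qquad v=(NN^\top)^{1/2}(GG^\top)^{-1}B^{-\top}e_i .
$$
W.o.p., $\|v\|\asymp\sqrt n/|Z|$. Given $(B,NN^\top,u)$, the variable $v^\top Qu^2$ is $\|v\|\|u^2\|$ times a coordinate of a uniform unit vector in $\mathbb R^d$. Since $\|u^2\|\ge\sqrt d$, (6.1) gives
$$
\lambda_i(z^0)\gtrsim\sqrt n/|Z| \tag{6.2}
$$
with conditional probability at least $1/4$.

The variables $|Z|$ and $m\hat x_i$ are independent, and their densities are bounded below on $[0,1]$. Thus, for $\theta\le1/2$,
$$
\Pr\big[|Z|\le1,\ |Z|\,m\hat x_i\le\theta\big]\gtrsim\theta\ln(1/\theta).
$$
Choose $\theta=C'\delta/\ln(1/\delta)$ with $C'$ a large absolute constant. For sufficiently small $\delta$, this event and (6.2) hold together with probability at least $2\delta$.

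Discard the events $\hat x_i<\delta/n^2$ and $\|B^{-1}\|>L\sqrt{mn}/\delta$, which have probability $o(\delta)$. On what remains, Lemma 4.3 applies with $T=m\sqrt n/(C''\theta)$ for a large absolute constant $C''$. ∎

*Proof of Theorem 3.4.* Here constants may depend on $m$ and $n$. Consider the data with $B=I$, every column of $N$ equal to $-\kappa e_1$, and $u^2=(1,\dots,1)$. Let $\hat x_i\in[1/2,1]$ for $2\le i\le m$, and let $\hat x_1\in(0,1]$.

The iterates are bounded uniformly over small $\kappa>0$, over these $\hat x$, and over all schedules. Fix $\kappa$ so small that $|g_j^\top q^k|\le\|g_j\|\|q^k\|\le1/4$ for all $j\in\bar\Theta$ and all $k$. Then the nonbasic variables remain zero. By (6.1),
$$
\lambda_1(z^0)\ge\frac{d\kappa}{1+d\kappa^2}>0 .
$$

Both conclusions persist, with a uniform positive lower bound on $\lambda_1(z^0)$, for $(G,u^2)$ in a neighborhood of these data. This neighborhood has positive probability.

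For all sufficiently small $\hat x_1$, apply Lemma 4.3 with $L=\ln(1/\hat x_1)$ and $T=1/(C\hat x_1)$. It gives $T_{basis}\ge1/(C\hat x_1)$. The variable $\hat x_1$ is independent of the other data, and its density is bounded below near zero. Hence $\Pr[T_{basis}\ge t]\gtrsim1/t$ for large $t$. ∎

## Appendix A. Proof of Lemma 4.1

Let $z_0=z_{[\ell]}$, let $z_1,z_2,\dots$ be the inner iterates, and let $\bar z_k$ be the average of $z_1,\dots,z_k$. Summing (4.3) gives $\mathcal G(\bar z_k,z')\le\|z_0-z'\|_M^2/(2k)$. As in [1], it follows that
$$
\rho(\|\bar z_k-z_0\|_M;\bar z_k)\le2\|\bar z_k-z_0\|_M/k\le4R_\ell/k . \tag{A.1}
$$
In particular, $\rho_\ell\le4R_{\ell-1}$ for $\ell\ge1$.

Put $R=R_{\ell-1}$. The function $\mathcal G(z_0,\cdot)$ is affine and vanishes at $z_0$. Therefore, whenever $x'\ge0$,
$$
\mathcal G(z_0,z')\le\rho_\ell\max\{2R,\|z'-z_0\|_M\}. \tag{A.2}
$$

*Part 2.* In (A.2), take $p'_{\bar\Theta}=0$ and $p_i'=\hat x_i\operatorname{sign}(g_i^\top q)$ for $i\in\Theta$. Take $q'=-\sqrt nGp/\|Gp\|$, or $q'=0$ if $Gp=0$. This gives the claim. It also shows that $\rho_\ell>0$ when $z_0\ne0$.

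*Part 1.* By (A.1), the length $k$ of loop $\ell$ is at most $1+4eR_\ell/\rho_\ell$. Hence
$$
k\rho_\ell\le15R. \tag{A.3}
$$
The restart rule gives $\rho_{\ell+1}\le\rho_\ell/e$. Summing (A.3) over the loops gives the bound on $t_{\ell+1}$.

*Part 3.* Let $r=\|\bar z_k-z_0\|_M$ and $\theta=r^2/(240R^2)$. Apply (4.3) with $z'=z_0$, and then use (A.2) and (A.3):
$$
\|z_t-z_0\|_M^2\le2\sum_{s\le t}\mathcal G(z_0,z_s)\le4tR\rho_\ell\le60R^2t/k .
$$
Thus $\|z_t-\bar z_k\|_M\ge r/2$ for $t\le\theta k$.

Next, (4.3) with $z'=0$ gives $\|z_t\|_M^2\le R_\ell^2-\|z_1-z_0\|_M^2$ for all $t\ge1$. The variance identity then yields
$$
R_\ell^2-R_{\ell+1}^2\ge\|z_1-z_0\|_M^2+\frac1k\sum_{t=1}^k\|z_t-\bar z_k\|_M^2 .
$$
If $\theta k\ge1$, the right side is at least $\theta r^2/8$. If $\theta k<1$, its first term together with the $t=1$ term is at least $r^2/(2k)\ge\theta r^2/2$. In both cases it is $\Omega(r^4/R^2)$. ∎
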